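\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\dd{{\rm d}}
\def\av#1{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{On Uniqueness of Maximum Likelihood Estimates in Binomial-Beta and Poisson-Gamma Mixed Models with Nearly Equal Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical Bayes estimators and their conditional prediction errors are often computed from a numerical root of the marginal likelihood equations, and one needs to know whether another root exists. This paper studies the question when the prior mean and the prior precision are estimated jointly.
In the binomial-beta and multinomial-Dirichlet mixed models, with sample sizes that are at least two and differ by at most one, the likelihood is shown to have at most one stationary point, which is the global maximum. The prior mean may vary freely across strata, provided that every category is observed in each stratum.
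In the Poisson-gamma mixed model with a common mean and at least one positive count, the same conclusion holds if the largest exposure is at most $4/3$ times the smallest, and the constant $4/3$ is best possible.
In both cases a necessary and sufficient condition for existence of the root is given.
Among the six natural exponential families with quadratic variance functions, equal sample sizes and a common mean guarantee a unimodal likelihood for nondegenerate samples exactly in the normal, Poisson and binomial cases.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Mixed models based on natural exponential families with quadratic variance functions (NEF-QVF) are convenient in small area estimation, because the Bayes estimator is a weighted average of the direct estimate and the prior mean (Morris, 1983; Ghosh and Maiti, 2004). Following Booth and Hobert (1998), Sugasawa and Kubokawa (2016) measured the prediction error in these models by the conditional mean squared error (CMSE) given the data of the area of interest.

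Both the predictor and its CMSE depend on hyperparameters which are found numerically. Sugasawa and Kubokawa (2016) mentioned the danger of multiple roots for their estimating equations. With maximum likelihood (ML), their CMSE estimator requires a new optimization for every bootstrap sample. The choice of a local maximum affects the leading term of the CMSE, and a spurious maximum at infinite prior precision makes this term zero. One would therefore like a condition on the sample sizes alone under which the likelihood is unimodal for all data.

Two classical results are of this kind. Levin and Reeds (1977) proved a conjecture of Good (1965) by showing that the multinomial-Dirichlet likelihood is unimodal in the prior precision when the prior means are held fixed. For identically distributed negative binomial observations, namely the Poisson-gamma model with equal exposures, the uniqueness question of Anscombe (1950) was settled by Simonsen (1976) and Levin and Reeds (1977); see also Arag\'on, Eberly and Eberly (1992). Both problems are one-dimensional, since the mean is either given or estimated by the sample mean.

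This reduction is not available in the binomial-beta model (Skellam, 1948; Griffiths, 1973) or its multinomial version (Mosimann, 1962). There the ML estimate of the mean moves with the precision even for equal sample sizes, and unimodality in each parameter separately does not imply joint unimodality. The same difficulty occurs in the Poisson-gamma model with unequal exposures used by Clayton and Kaldor (1987). To our knowledge, uniqueness of the joint ML estimate has not been established in either case.

In this paper we prove it for the binomial-beta and multinomial-Dirichlet models when the sample sizes are at least two and differ by at most one. In fact, the profile log-likelihood is strictly concave in an explicit transformation of the precision. The transformation does not depend on the counts, so that the result also covers strata with different means. For the Poisson-gamma model with a common mean, we show that the largest ratio of exposures which guarantees unimodality is exactly $4/3$.

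Section \ref{sec:gen} describes the models and reduces uniqueness to a local inequality. The uniqueness theorems are given in Section \ref{sec:uniq}. Section \ref{sec:neg} constructs likelihoods which are not unimodal. This shows that $4/3$ is sharp and, for equal sample sizes, yields a classification of the six NEF-QVF families. Section \ref{sec:con} contains concluding remarks, and two lemmas are proved in the Appendix.

\section{Marginal Likelihood in NEF-QVF Mixed Models}
\label{sec:gen}

Let $(y_i,\theta_i)$, $i=1,\ldots,m$, be independent pairs with
\begin{equation}\label{model}
\begin{split}
f(y_i|\theta_i)&=\exp[n_i\{\theta_iy_i-\psi(\theta_i)\}+c(y_i,n_i)],\\
\pi(\theta_i|\mu_i,\nu)&=\exp[\nu\{\mu_i\theta_i-\psi(\theta_i)\}-{\cal K}(\nu\mu_i,\nu)],
\end{split}
\end{equation}
where the $n_i$ are known, $\nu>0$ is the prior precision and $\mu_i$ is the prior mean of $\xi_i=\psi'(\theta_i)$. We assume that $\psi''(\theta_i)=Q(\xi_i)$ with $Q(x)=v_0+v_1x+v_2x^2$. In standard form, the six families of Morris (1982) have
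$$
Q(x)=1,\quad x,\quad x(1-x),\quad x^2,\quad x(1+x),\quad 1+x^2.
$$
They are the normal, Poisson, binomial, gamma, negative binomial and generalized hyperbolic secant families. The Bayes estimator and its conditional MSE are
$$
\tilde\xi_i=\frac{n_iy_i+\nu\mu_i}{n_i+\nu},\qquad T_{1i}=\frac{Q(\tilde\xi_i)}{n_i+\nu-v_2},
$$
and the marginal log-likelihood is, up to a constant,
$$
\ell=\sum_{i=1}^m\{{\cal K}(\nu\mu_i+n_iy_i,\nu+n_i)-{\cal K}(\nu\mu_i,\nu)\}.
$$
We call $\ell$ {\it unimodal} if each set on which $\ell$ exceeds a constant is connected. A {\it stationary point} always means an interior one, with $0<\nu<\infty$.

\begin{lem}\label{lem:prof}
Let $\ell(b,\nu)$ be smooth on ${\cal B}\times(0,\infty)$, where ${\cal B}$ is open and convex. Suppose that for each $\nu$ the function $\ell(\cdot,\nu)$ has a negative definite Hessian and attains its maximum at $b(\nu)$. Put $L(\nu)=\ell(b(\nu),\nu)$.

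{\rm (i)} The stationary points of $\ell$ are the points $(b(\nu),\nu)$ with $L'(\nu)=0$. The Hessian of $\ell$ at such a point is negative definite if and only if $L''(\nu)<0$.

{\rm (ii)} Suppose that the Hessian is negative definite at every stationary point. Then $\ell$ is unimodal. Either there is no stationary point and $L$ is strictly monotone, or there is exactly one, with $L'>0$ to its left and $L'<0$ to its right.
\end{lem}

\noindent{\it Proof.}\ \
The function $b(\nu)$ is smooth by the implicit function theorem. Along this curve, $L'=\ell_\nu$ and $L''=\ell_{\nu\nu}-\ell_{\nu b}\ell_{bb}^{-1}\ell_{b\nu}$, which gives (i). In (ii), the zeros of $L'$ are isolated, and two consecutive zeros cannot both be downcrossings. Hence there is at most one zero, and each set $\{L>c\}$ is an interval. By concavity, a point $(b,\nu)$ of $\{\ell>c\}$ is joined to $(b(\nu),\nu)$ by a segment within that set. Thus the set is connected.
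\hfill$\Box$

\medskip
The hypothesis in (ii) compares conditional and unconditional variances. For a common mean, stationarity says that the average over areas of the conditional means of $(\theta_i,\psi(\theta_i))$ equals the prior mean of this vector. Negative definiteness says that the average conditional covariance matrix is then smaller than the prior covariance matrix. In expectation this is the law of total variance. Here it has to be shown for every sample.

\section{Uniqueness of the ML Estimate}
\label{sec:uniq}

For $a>0$ and an integer $z\ge0$, we write $(a)_z=a(a+1)\cdots(a+z-1)$ and
$$
H(a,z)=\sum_{k=0}^{z-1}\frac1{a+k},\qquad C(a,z)=\sum_{k=0}^{z-1}\frac1{(a+k)^2}.
$$

\subsection{Binomial-beta and multinomial-Dirichlet mixed models}

Suppose that the areas are divided into strata, and let $g(i)$ be the stratum of area $i$. Given $p_i$, the vector $(z_{i1},\ldots,z_{id})$ is multinomial with $n_i$ trials and probability vector $p_i$, where $d\ge2$. The vector $p_i$ has the Dirichlet distribution with parameter $\nu\mu_{g(i)}$. The probability vectors $\mu_g$ and the common precision $\nu$ are unknown. For $d=2$, this is the binomial-beta model with one categorical covariate. The log-likelihood is
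$$
\ell=\sum_{i=1}^m\Bigl\{\sum_{c=1}^d\log(\nu\mu_{g(i)c})_{z_{ic}}-\log(\nu)_{n_i}\Bigr\}.
$$

\begin{as}\label{as:bin}
{\rm (i)} There is an integer $n\ge2$ such that $n_i\in\{n,n+1\}$ for all $i$.
{\rm (ii)} Every category is observed at least once in every stratum.
\end{as}

Under (ii), $\ell$ has a negative definite Hessian in the $\mu_g$ for fixed $\nu$, and it tends to $-\infty$ at the boundary of the simplices. Thus the profile log-likelihood $L(\nu)$ of Lemma \ref{lem:prof} is well defined.

Let $\bar p_{gc}$ be the pooled proportion of category $c$ in stratum $g$, and define
$$
P=\#\{(i,c):z_{ic}>0\},\qquad
U=\sum_{i=1}^m\Bigl\{\sum_{c=1}^d\frac{z_{ic}(z_{ic}-1)}{\bar p_{g(i)c}}-n_i(n_i-1)\Bigr\}.
$$
We have $P>m$ unless every area has all its observations in a single category. The quantity $U$ is the usual score for overdispersion (see Tarone, 1979, for $d=2$). If all $n_i=n$, then $U=n\{X^2-m(d-1)\}$, where $X^2$ is Pearson's statistic for homogeneity within strata. Finally, define the increasing function
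$$
\omega(\nu)=\sum_{k=0}^{n-1}\log\frac{\nu+k}{\nu+n}.
$$

\begin{thm}\label{thm:bin}
Under Assumption \ref{as:bin}, the function $L'(\nu)/\omega'(\nu)$ has a strictly negative derivative on $(0,\infty)$, and it decreases from $P-m$ to $-U/\{n(n+1)\}$. In particular, $L$ is a strictly concave function of $\omega$, the likelihood is unimodal, and the following hold.

{\rm (a)} If $P>m$ and $U>0$, there is exactly one stationary point. It is the global maximum, and the observed information there is positive definite.

{\rm (b)} If $U\le0$, there is no stationary point and $L$ is strictly increasing.

{\rm (c)} If $P=m$, there is no stationary point and $L$ is strictly decreasing.
\end{thm}

The proof represents each category by an increasing step function and adds these functions. For $j\ge1$, let
\begin{equation}\label{Lam}
\Lambda_j=\sum_{k=0}^{j-1}\frac{j-k}{\nu+k}=(\nu+j)H(\nu,j)-j=(\nu+j)H(\nu,j+1)-(j+1).
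\end{equation}
The key property of the sum is the following lemma, proved in the Appendix.

\begin{lem}\label{lem:sum}
Let $a_1,\ldots,a_d>0$ have sum $\nu$, and let $h>0$. For each $c$, let $F_{c0}\ge F_{c1}\ge\cdots\ge0$ be eventually zero and satisfy $\sum_kF_{ck}/(a_c+k)=h$. Let $K_c$ be the nondecreasing left-continuous function on $(0,h]$ which equals $k$ on an interval of length $F_{ck}/(a_c+k)$. Put $K=\sum_cK_c$ and
$$
S_j=\int_0^h\{j-K(u)\}_+\,\dd u.
$$
Then $S_j/\Lambda_j$ is nonincreasing in $j\ge1$.
\end{lem}

\noindent{\it Proof of Theorem \ref{thm:bin}.}\ \
The quantities $L$, $P$, $m$ and $U$ are sums over strata, so it suffices to treat one stratum. Put $N=\sum_in_i$ and $F_{ck}=\#\{i:z_{ic}>k\}$.

{\it Step 1: derivatives of the profile.}
Let $a_c=\nu\mu_c(\nu)$ be the maximizer for fixed $\nu$. By the Lagrange condition, there is $h=h(\nu)$ such that
\begin{equation}\label{lag}
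\sum_k\frac{F_{ck}}{a_c+k}=h\quad\text{for all }c,\qquad L'(\nu)=h-\sum_iH(\nu,n_i).
\end{equation}
Put $C_c=\sum_kF_{ck}/(a_c+k)^2$. Differentiating (\ref{lag}) gives $-C_ca_c'=h'$. Since $\sum_ca_c'=1$, we obtain $-h'=(\sum_cC_c^{-1})^{-1}$.

By (\ref{Lam}), $\omega'=\Lambda_n/(\nu+n)$, and $(\nu+n)H(\nu,n_i)=\Lambda_n+n_i$ for both possible values of $n_i$. Hence
\begin{equation}\label{R}
\frac{L'(\nu)}{\omega'(\nu)}=R(\nu)-m,\qquad R(\nu)=\frac{(\nu+n)h-N}{\Lambda_n}.
\end{equation}
Moreover, $\dd\Lambda_n/\dd\nu=-\kappa\Lambda_n$, where
$$
\kappa=\frac1{\Lambda_n}\sum_{k=0}^{n-1}\frac{n-k}{(\nu+k)^2}>\frac1{\nu+n}.
$$
It follows that
\begin{equation}\label{Rd}
\Lambda_nR'=h+(\nu+n)h'+\kappa\{(\nu+n)h-N\}.
\end{equation}

{\it Step 2: adding the categories.}
By (\ref{lag}), Lemma \ref{lem:sum} applies. With integrals over $(0,h]$, we have
$$
\int(a_c+K_c)=\sum_iz_{ic},\qquad \int(\nu+K)=N,\qquad \int\frac1{a_c+K_c}=C_c.
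$$
Let $\lambda_c=C_c^{-1}/\sum_{c'}C_{c'}^{-1}$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
-h'=\sum_c\lambda_c^2C_c=\int\sum_c\frac{\lambda_c^2}{a_c+K_c}\ \ge\ \int\frac1{\nu+K}.
\end{equation}
Substituting this into (\ref{Rd}), we get
$$
\Lambda_nR'\le-\int\varphi(K),\qquad \varphi(k)=(n-k)\Bigl(\frac1{\nu+k}-\kappa\Bigr).
$$

The function $\varphi$ is strictly convex, vanishes at $n$ and is nonnegative for $k\ge n$. Put $b_n=\varphi(n-1)$, and $b_j=\varphi(j-1)-2\varphi(j)+\varphi(j+1)>0$ for $1\le j<n$. Then, for integers $k\ge0$,
$$
\varphi(k)\ge\sum_{j=1}^nb_j(j-k)_+,
$$
with equality for $k\le n$. By the definition of $\kappa$,
$$
\sum_{j=1}^nb_j\Lambda_j=\sum_{k=0}^{n-1}\frac{\varphi(k)}{\nu+k}=0.
$$
Therefore Lemma \ref{lem:sum} yields
\begin{equation}\label{pos}
\int\varphi(K)\ge\sum_{j=1}^nb_jS_j=\sum_{j=1}^{n-1}b_j\Lambda_j\Bigl(\frac{S_j}{\Lambda_j}-\frac{S_n}{\Lambda_n}\Bigr)\ge0,
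\end{equation}
and so $R'\le0$.

{\it Step 3: strictness.}
Equality in (\ref{CS}) requires $a_c+K_c=\lambda_c(\nu+K)$ almost everywhere. All $K_c$ vanish near $u=0$, so this forces $K_c=\lambda_cK$. Since $0<\lambda_c<1$ and $K_c$ is an integer, $K$ then never equals $1$. In that case $S_2=2S_1>0$, whereas $\Lambda_2>2\Lambda_1$. Thus $S_1/\Lambda_1>S_2/\Lambda_2\ge S_n/\Lambda_n$, and the term $j=1$ in (\ref{pos}) is positive. Hence $R'<0$ in all cases.

{\it Step 4: the limits.}
As $\nu\to0$, (\ref{lag}) gives $a_ch\to F_{c0}$, so that $\nu h\to P$. Also $\nu\Lambda_n\to n$, and hence $R\to P$.

Next, (\ref{lag}) gives $N\bar p_c/h-n\le a_c\le N\bar p_c/h$. Summing over $c$ shows that $N/h=\nu+O(1)$, so $a_c/\nu\to\bar p_c$ as $\nu\to\infty$. Since $\nu h=\sum_ca_ch$, we can write
$$
\nu L'(\nu)=\sum_i\Bigl\{\sum_{k<n_i}\frac{k}{\nu+k}-\sum_c\sum_{k<z_{ic}}\frac{k}{a_c+k}\Bigr\}.
$$
Thus $\nu^2L'\to-U/2$, while $\nu^2\omega'\to n(n+1)/2$.

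Finally, $L''=\omega'R'<0$ at any zero of $L'$. The remaining assertions follow from Lemma \ref{lem:prof}.
\hfill$\Box$

\subsection{Poisson-gamma mixed model}

Let $z_i|\xi_i\sim{\rm Po}(n_i\xi_i)$, where $\xi_i$ has the gamma distribution with shape $a=\nu\mu$ and rate $\nu$. The exposures $n_i$ are positive real numbers with minimum $n_-$ and maximum $n_+$. The log-likelihood is
$$
\ell(a,\nu)=\sum_{i=1}^m\{\log(a)_{z_i}+a\log\nu-(a+z_i)\log(\nu+n_i)\}.
$$
If some $z_i$ is positive, then $\ell_{aa}<0$ and $\ell\to-\infty$ as $a\to0$ or $a\to\infty$, so that Lemma \ref{lem:prof} applies with $b=a$. In this subsection, let
$$
\bar y=\frac{\sum_iz_i}{\sum_in_i},\qquad U=\sum_{i=1}^m\{(z_i-n_i\bar y)^2-z_i\}.
$$

\begin{thm}\label{thm:poi}
Assume that $\sum_iz_i>0$.

{\rm (i)} For arbitrary exposures, the Hessian of $\ell$ is negative definite at every stationary point with $\nu(3n_+-4n_-)\le n_-n_+$.

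{\rm (ii)} If $n_+/n_-\le4/3$, the likelihood is unimodal. It has exactly one stationary point if $U>0$, and this point is the global maximum. If $U\le0$, it has none and $L$ is strictly increasing.
\end{thm}

We first replace each count by a continuous part and an atom. The next lemma is proved in the Appendix by counting sign changes of a Laplace transform, the device that Levin and Reeds (1977) used for the one-dimensional problems.

\begin{lem}\label{lem:atom}
For $a>0$ and an integer $z\ge0$, there exist $x,w\ge0$ such that
$$
x+w=z,\qquad H(a,z)=\log\Bigl(1+\frac xa\Bigr)+\frac wa,\qquad
C(a,z)\ge\frac1a-\frac1{a+x}+\frac w{a^2}.
$$
For $z\le1$ one can take $x=0$. For $z\ge2$ the inequality can be taken strict.
\end{lem}

\noindent{\it Proof of Theorem \ref{thm:poi}.}\ \
Put $B_i=\nu/(\nu+n_i)$ and $t_i=1-B_i$. Let $t_-$ and $t_+$ be the extreme values of $t_i$, and put $B_+=1-t_-$. The condition in (i) is equivalent to
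\begin{equation}\label{43}
t_+\le\tfrac43t_-.
\end{equation}
We denote averages over areas by $\av{\cdot}$ and omit the index $i$.

{\it Step 1: the direction to be tested.}
The likelihood equations are
\begin{equation}\label{le}
\av{H(a,z)+\log B}=0,\qquad \av{(1+z/a)B}=1.
\end{equation}
The second derivatives are $\ell_{aa}=-mJ_{11}/a$, $\ell_{a\nu}=mJ_{12}/\nu$ and $\ell_{\nu\nu}=-maJ_{22}/\nu^2$, where
$$
J_{11}=a\av{C(a,z)},\qquad J_{12}=\av t,\qquad J_{22}=1-\av{(1+z/a)B^2}.
$$
We have to show that $J_{11}J_{22}>J_{12}^2$. By (\ref{le}), $\av{zB}/a=\av t$, and
$$
J_{22}=\av{(1+z/a)Bt}=\av{t-t^2}+\av{zBt}/a\ge(1-t_++t_-)\av t>0.
$$
Put $\sigma=J_{22}/J_{12}$ and $\delta=\sigma-1$. By (\ref{43}),
\begin{equation}\label{del}
\delta\ge-t_-/3.
\end{equation}
It suffices to prove that $V>0$, where
$$
V=J_{11}\sigma^2-2J_{12}\sigma+J_{22}=J_{22}J_{12}^{-2}(J_{11}J_{22}-J_{12}^2).
$$

{\it Step 2: use of the likelihood equations.}
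Apply Lemma \ref{lem:atom} to each area, and put
$$
u=(1+x/a)B\ge B,\qquad r=u-1,\qquad W=w/a\ge0.
$$
Then (\ref{le}) becomes
\begin{equation}\label{le2}
\av{r+WB}=0,\qquad \av{r-\log u}=\av{Wt}.
\end{equation}
Since $aC(a,z)\ge1-B/u+W$ and $J_{22}=1-\av{uB+WB^2}$, we have
\begin{equation}\label{V1}
V\ge\Bigl\langle\delta^2-\frac Bu(\sigma-u)^2+W(\sigma^2-B^2)\Bigr\rangle.
\end{equation}
We also use
\begin{equation}\label{log}
r-\log u\ge\frac{3r^2}{2(1+2u)},
\end{equation}
which is strict for $u\ne1$. Indeed, the difference of the two sides vanishes at $u=1$ and has derivative $r^3/\{u(1+2u)^2\}$.

For any $\alpha>0$ and any real $\eta$, (\ref{le2})--(\ref{log}) give
\begin{equation}\label{V2}
V>\av{\Phi+W\Psi},
\end{equation}
where
$$
\Phi=\delta^2-\frac Bu(\sigma-u)^2+\eta r+\frac{3\alpha r^2}{2(1+2u)},\qquad
\Psi=\sigma^2-B^2+\eta B-\alpha t.
$$
The inequality is strict because (\ref{V1}) is strict if some count exceeds one. Otherwise $u=B<1$ in all areas and (\ref{log}) is strict.

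We choose
$$
\alpha=\Bigl(2-\frac43t_-\Bigr)\Bigl(1+\frac q3\Bigr),\qquad \eta=-2\delta+\frac{qt_-}3,\qquad
q=\begin{cases}4\delta+2\delta^2,&\delta\ge0,\\ 6\delta,&\delta<0.\end{cases}
$$
By (\ref{del}), $q\ge-2t_-$, so $\alpha>0$. We now show that $\Phi\ge0$ and $\Psi\ge0$ in every area.

{\it Step 3: $\Phi\ge0$.}
We have $B/u\le\min(1,B_+/u)$ and $\delta^2-2\delta r=(\sigma-u)^2-r^2$. Inserting $\alpha$ and $\eta$ gives
$$
\Phi\ge\frac{(u-B_+)_+}{u}(\sigma-u)^2+\frac{(u-B_+)\,r\,(q-2r)}{1+2u}.
$$
If $u\le B_+$, then $r\le-t_-$. Hence $(u-B_+)r\ge0$ and $q-2r\ge0$, so $\Phi\ge0$.

If $u>B_+$, the right side equals $(u-B_+)\Pi/\{u(1+2u)\}$, where
$$
\Pi=(\sigma-u)^2(1+2u)+ur(q-2r)=
\begin{cases}(u-\sigma)^2+2\delta^2u^2,&\delta\ge0,\\ (1+2\delta)r^2+\delta^2(1+2u),&\delta<0.\end{cases}
$$
Both expressions are nonnegative, since $\delta>-1/3$.

{\it Step 4: $\Psi\ge0$.}
Put $s=\frac43t_--t$, which is nonnegative by (\ref{43}). Expansion gives
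$$
\Psi=\delta^2+2\delta t+ts-\frac q3\Bigl(2t-t_--\frac{t_-t}3\Bigr).
$$
If $\delta\ge0$, the last parenthesis is at most $5t/4$, so that
$$
\Psi\ge\delta^2+2\delta t-\tfrac53\delta t-\tfrac56\delta^2t\ge0.
$$
If $\delta<0$, then by (\ref{del}),
$$
\Psi=\delta^2+ts+2|\delta|\Bigl(t-t_--\frac{t_-t}3\Bigr)\ge(t-2|\delta|)s\ge0.
$$
Together with (\ref{V2}), this proves (i).

{\it Step 5: existence.}
If $n_+/n_-\le4/3$, then (i) holds for every $\nu$, and Lemma \ref{lem:prof}(ii) applies. Along the profile, $a=a(\nu)$ solves the first equation in (\ref{le}), and
$$
\nu L'(\nu)=\sum_i\frac{an_i-z_i\nu}{\nu+n_i}
=\sum_i\{aH(a,z_i)-z_i+z_it_i+a(t_i+\log B_i)\}.
$$
As $\nu\to0$, the bound $1/a\le\sum_i\log(1+n_i/\nu)$ gives $a/\nu\to\infty$. The first expression then shows that $L'>0$ for small $\nu$. As $\nu\to\infty$, we have $a/\nu\to\bar y$, and the second expression gives $\nu^2L'\to-U/(2\bar y)$. This proves (ii) for $U\ne0$.

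Suppose that $U=0$ and a stationary point exists. Add to $\ell$ the log-likelihood of one further area, with exposure $n_1$ and count $z$, multiplied by $\epsilon=1/j$. Up to a positive factor, this is the log-likelihood of $j$ copies of the sample together with the new area. By (i) and the implicit function theorem, the stationary point persists for large $j$. The derivative at $\epsilon=0$ of the correspondingly weighted $U$ is
$$
(z-n_1\bar y)^2-z+c_0(z-n_1\bar y),
$$
where $c_0$ does not depend on $z$. This nonconstant polynomial has mean zero under ${\rm Po}(n_1\bar y)$, so it is negative for some $z$. We then obtain a sample with $U<0$ and a stationary point, which is a contradiction.
\hfill$\Box$

\subsection{Fay-Herriot model}

For comparison we record the normal counterpart, which is elementary and may well be known. Here the $y_i$ are independently distributed as ${\cal N}(x_i^t\beta,A+D_i)$, with $D_i=1/n_i$ and $A=1/\nu$.

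\begin{prop}\label{prop:FH}
If the design matrix has full column rank and $\max_iD_i\le2\min_iD_i$, the likelihood is unimodal and has at most one stationary point.
\end{prop}

\noindent{\it Proof.}\ \
Put $w_i=1/(A+D_i)$ and $e_i=w_i(y_i-x_i^t\beta)$. At a stationary point, $\sum_ie_ix_i=0$ and $\sum_ie_i^2=\sum_iw_i$. Minus the second derivative of $\ell(\beta,A)$ in the direction $(b,1)$ is
$$
\sum_iw_i(x_i^tb+e_i)^2-\frac12\sum_iw_i^2\ \ge\ (\min_iw_i)\sum_iw_i-\frac12\sum_iw_i^2>0,
$$
because $\max_iw_i<2\min_iw_i$. Lemma \ref{lem:prof} completes the proof.
\hfill$\Box$

\section{Counterexamples and Sharpness}
\label{sec:neg}

Multiple local maxima are known to occur in unbalanced normal models (Gross, Drton and Petrovi\'c, 2012). Multiple roots also arise for the Pareto likelihood (Grimshaw, 1993), which corresponds to a gamma case of (\ref{model}). We give one construction for all six families, which shows how much imbalance is enough.

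Consider (\ref{model}) with a common mean $\mu$, and extend $\ell$ to $\nu=\infty$ by continuity. Fix $\rho\ge1$ and two values $y^{(0)}\ne y^{(1)}$, with $y^{(1)}$ in the interior of the mean space. Suppose that, along a sequence $n\to\infty$, $y^{(0)}$ is a possible observation for sample size $n$ and $y^{(1)}$ is a possible observation for sample size $\rho n$. Put
$$
\Delta=y^{(1)}-y^{(0)},\qquad \gamma=\Delta\,Q'(y^{(1)})/Q(y^{(1)}).
$$

\begin{thm}\label{thm:neg}
Suppose that $\rho>2-2\gamma/3$. Then for all large $n$ in the sequence there is a sample consisting of these two types of areas for which $(\mu,\nu)=(\bar y,\infty)$ is a strict local maximum of $\ell$ but not a global one. Here $\bar y=\sum_in_iy_i/\sum_in_i$. In particular, the likelihood is not unimodal.
\end{thm}

\noindent{\it Proof.}\ \
Put $\varepsilon=1/(\nu-v_2)$ for large $\nu$. The prior central moments $e_j=E[(\xi_i-\mu)^j]$ satisfy the recursion
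$$
(\nu-jv_2)e_{j+1}=j\{Q(\mu)e_{j-1}+Q'(\mu)e_j\},\qquad \nu>jv_2,
$$
which follows from integration by parts (Morris, 1983). Thus $e_2=Q\varepsilon$, $e_3=2QQ'\varepsilon^2+O(\varepsilon^3)$ and $e_4=3Q^2\varepsilon^2+O(\varepsilon^3)$, while $e_5$ and $e_6$ are $O(\varepsilon^3)$.

The sampling density of $y_i$ is a bounded smooth function of $\xi_i$. Let $g$ be its logarithm and $g_j$ the $j$th derivative of $g$ at $\mu$, so that
$$
g_1=n_i(y_i-\mu)/Q,\qquad g_2=-n_i/Q-g_1Q'/Q.
$$
Expand the density to fifth order about $\mu$. The remainder is bounded by a constant times $(\xi_i-\mu)^6$. Taking the prior expectation and then the logarithm, we find that the marginal log-density is
\begin{equation}\label{exp}
g(\mu)+\varepsilon\ell_1+\varepsilon^2\ell_2+O(\varepsilon^3),
\end{equation}
locally uniformly in $\mu$ for fixed $(y_i,n_i)$, where
\begin{align*}
\ell_1&=\tfrac12Q(g_1^2+g_2),\\
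\ell_2&=\tfrac13QQ'(g_1^3+3g_1g_2+g_3)+\tfrac18Q^2(4g_1^2g_2+2g_2^2+4g_1g_3+g_4).
\end{align*}

Give weight $1$ to the type $(y^{(1)},\rho n)$ and weight $x/n$ to the type $(y^{(0)},n)$. Let $c_1(x)$ and $c_2(x)$ be the weighted sums of $\ell_1$ and $\ell_2$ at the corresponding weighted mean $\mu=\bar y$.

For bounded $x$, we have $\bar y=y^{(1)}+O(1/n)$, and all $g_j$ are $O(n)$. With $Q$ now evaluated at $y^{(1)}$, the first type has $g_1=O(1)$ and $g_2=-\rho n/Q+O(1)$. The second has $g_1=-n\Delta/Q+O(1)$ and $g_2=n(\gamma-1)/Q+O(1)$. Hence, uniformly for bounded $x$,
$$
\frac{c_1(x)}n\to\frac12\Bigl(\frac{x\Delta^2}Q-\rho\Bigr),\qquad
\frac{c_2(x)}{n^2}\to\frac{\rho^2}4+\frac{x\Delta^2}Q\Bigl(\frac\gamma6-\frac12\Bigr).
$$
At $x=\rho Q/\Delta^2$ the first limit vanishes, and the second equals $\rho(\rho-2+2\gamma/3)/4>0$. So for large $n$ there is an interval on which $c_2>0$ and $c_1$ passes from negative to positive values.

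Fix such an $n$, and let $x_0$ be the first zero of $c_1$ in the interval. By (\ref{exp}), at $x=x_0$ there is a finite $\nu_0$ with $\ell(\bar y,\nu_0)>\ell(\bar y,\infty)$. Take $x$ slightly smaller than $x_0$, with $x/n$ rational. These weights correspond to an actual sample, the last inequality persists, and $c_1(x)<0$.

Since $\bar y$ is the unique maximizer of $\ell(\cdot,\infty)$, (\ref{exp}) shows that $(\bar y,\infty)$ is a strict local maximum. For $c$ just below $\ell(\bar y,\infty)$, the set $\{\ell>c\}$ has points inside and outside a small neighborhood of this point, but none on its boundary. Thus the set is disconnected.
\hfill$\Box$

\medskip
At the spurious maximum in Theorem \ref{thm:neg}, every area is predicted by $\bar y$, and the leading term $T_{1i}$ of the CMSE is zero. We now apply the theorem to each family.

\medskip\noindent
{\bf [1] Normal.} Here $\gamma=0$, and unimodality can fail for every $\rho>2$. Thus the constant in Proposition \ref{prop:FH} is sharp.

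\medskip\noindent
{\bf [2] Poisson.} The values $(y^{(0)},y^{(1)})=(0,1)$ give $\gamma=1$, and unimodality can fail for every $\rho>4/3$. Thus the constant in Theorem \ref{thm:poi}(ii) is sharp.

\medskip\noindent
{\bf [3] Binomial.} For $y^{(0)}=0$ and a small rational $y^{(1)}$, the value $\gamma=(1-2y^{(1)})/(1-y^{(1)})$ is close to one. Unimodality can therefore fail for every rational $\rho>4/3$, so some restriction on the sample sizes is necessary in Theorem \ref{thm:bin}.

\medskip\noindent
{\bf [4] Families with $v_2>0$.} In the gamma case, take $(y^{(0)},y^{(1)})=(1,5)$, which gives $\gamma=8/5$. The values $(0,2)$ give $\gamma=5/3$ in the negative binomial case and $\gamma=8/5$ in the hyperbolic secant case. Since $\gamma>3/2$ each time, unimodality can fail already for $\rho=1$.

\medskip
Combining [4] with the results of Section \ref{sec:uniq}, we obtain the following classification.

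\begin{cor}
Consider one of the six NEF-QVF mixed models with a common unknown mean and a common sample size $n\ge2$. The likelihood is unimodal for all $m$, all such $n$ and all samples with $\bar y$ in the interior of the mean space if and only if $v_2\le0$.
\end{cor}

\section{Concluding Remarks}
\label{sec:con}

Under the conditions of Theorem \ref{thm:bin} or Theorem \ref{thm:poi}(ii), explicit statistics decide whether the ML estimate of the precision is positive and finite. When it is, any root of the likelihood equations is the ML estimate, and it can be found by bisection on $L'$. Profile likelihood confidence sets for $\nu$ are intervals. Apart from the exclusion of empty categories and all-zero samples, the conditions involve only the sample sizes. They therefore carry over to the conditional bootstrap samples used for estimating the CMSE.

The results cover the simulation design of Sugasawa and Kubokawa (2016), which has equal sample sizes, but not their two data sets, which are far more unbalanced. Theorem \ref{thm:neg} shows that for such ratios of sample sizes no guarantee based on the ratio alone is possible.

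We have not treated continuous covariates in the count models, or the quadratic estimating equations of Ghosh and Maiti (2004). For the binomial-beta model with a common mean, a gap remains between sample sizes that differ by at most one and ratios above $4/3$. We conjecture that $4/3$ is the exact threshold there as well.

\appendix

\section{Proof of Lemma \ref{lem:sum}}

Let $M(a,k)=(k+1)/H(a,k+1)$ be the harmonic mean of $a,a+1,\ldots,a+k$. It is increasing in $k$. We first show that, for nonnegative integers $k_c$ with sum $k$,
\begin{equation}\label{super}
\sum_cM(a_c,k_c)\le M(\nu,k).
\end{equation}
This is trivial for $k=0$, so let $k\ge1$.

For a convex function $\phi$ on $[0,1]$, the average $(j+1)^{-1}\sum_{l=0}^j\phi(l/j)$ is nonincreasing in $j\ge1$ (Bennett and Jameson, 2000). This is seen by summing the convexity inequalities
$$
\phi\Bigl(\frac l{j+1}\Bigr)\le\frac l{j+1}\phi\Bigl(\frac{l-1}j\Bigr)+\frac{j+1-l}{j+1}\phi\Bigl(\frac lj\Bigr),\qquad l=0,\ldots,j+1,
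$$
where terms with coefficient zero are omitted.

Taking $\phi(x)=1/(a_c+k_cx)$ shows that $M(a_c,k_c)$ is at most the harmonic mean of the $k+1$ numbers $a_c+lk_c/k$, $l=0,\ldots,k$. For $k_c=0$ this is an equality. The harmonic mean is concave and homogeneous of degree one, hence superadditive. Since $\sum_c(a_c+lk_c/k)=\nu+l$, (\ref{super}) follows.

Now fix $u\in(0,h]$ and put $k_c=K_c(u)$. On $(0,u]$, the function $K_c$ takes the value $l\le k_c$ on an interval of length $\widetilde F_l/(a_c+l)$, where $\widetilde F_l=F_{cl}$ for $l<k_c$ and $\widetilde F_{k_c}\le F_{ck_c}$. Both $\widetilde F_l$ and $1/(a_c+l)$ are nonincreasing in $l$. Chebyshev's sum inequality therefore gives
$$
u=\sum_{l=0}^{k_c}\frac{\widetilde F_l}{a_c+l}\ \ge\ \frac1{M(a_c,k_c)}\sum_{l=0}^{k_c}\widetilde F_l=\frac1{M(a_c,k_c)}\int_0^u(a_c+K_c).
$$
Multiplying by $M(a_c,k_c)$, summing over $c$ and using (\ref{super}), we get
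\begin{equation}\label{lor}
\int_0^u(\nu+K)\le u\,M(\nu,K(u)).
\end{equation}

For $j\ge1$, the set $\{K\le j\}$ is an interval $(0,u_j]$ with $u_j>0$. By (\ref{lor}) and (\ref{Lam}),
$$
S_j=\int_0^{u_j}(j-K)\ge u_j\{\nu+j-M(\nu,j)\}=\frac{u_j\Lambda_j}{H(\nu,j+1)}.
$$
Since $S_{j+1}=S_j+u_j$ and $\Lambda_{j+1}=\Lambda_j+H(\nu,j+1)$, this gives $S_{j+1}/\Lambda_{j+1}\le S_j/\Lambda_j$.
\hfill$\Box$

\section{Proof of Lemma \ref{lem:atom}}

For $z\le1$, take $x=0$ and $w=z$. Let $z\ge2$. For $z-1\le x<z$, put $w=z-x$ and
$$
\Omega_x(\tau)=\sum_{k=0}^{z-1}e^{-k\tau}-\int_0^xe^{-v\tau}\dd v-w,\qquad \tau\in{\mathbb R}.
$$
We have to find $x$ such that
\begin{equation}\label{goal}
\int_0^\infty e^{-a\tau}\Omega_x(\tau)\dd\tau=0,\qquad \int_0^\infty\tau e^{-a\tau}\Omega_x(\tau)\dd\tau>0.
\end{equation}

We use Laguerre's rule of signs (P\'olya and Szeg\H{o}, 1976, Part V, Problem 80). It states that the number of real zeros, counted with multiplicity, of the Laplace transform of a nonzero piecewise continuous function with compact support is at most the number of sign changes of that function.

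For $z-1<x<z$, the product $\Omega_x(\tau)(1-e^{-\tau})/\tau$ is the Laplace transform of the function
$$
v\mapsto\begin{cases}1-w-v,&0<v<1,\\ v-x,&x<v<z,\\ v-x-1,&z<v<x+1,\\ 0,&\text{otherwise},\end{cases}
$$
which has three sign changes. Hence $\Omega_x$ has at most three real zeros. For such $x$, we also have
$$
\Omega_x(-\infty)=-\infty,\quad \Omega_x(0)=0,\quad \Omega_x'(0)=\frac{x^2-z(z-1)}2,\quad \Omega_x(\infty)=1-w>0.
$$

Let $x_*=\{z(z-1)\}^{1/2}$. Then $\Omega_{x_*}$ has a double zero at the origin, with
$$
\Omega_{x_*}''(0)=x_*^2\,(z-\tfrac12-x_*)/3>0.
$$
Its third zero must therefore be negative, so that $\Omega_{x_*}>0$ on $(0,\infty)$. On the other hand, comparing the sum with the integral shows that $\Omega_{z-1}<0$ on $(0,\infty)$. By continuity, the equality in (\ref{goal}) holds for some $x\in(z-1,x_*)$.

For this $x$, the function $\Omega_x$ is negative just to the right of the origin and positive at infinity, and it has at most two positive zeros. Thus it changes sign exactly once on $(0,\infty)$, at a point $\tau_0$, from negative to positive. Consequently,
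$$
\int_0^\infty\tau e^{-a\tau}\Omega_x(\tau)\dd\tau=\int_0^\infty(\tau-\tau_0)e^{-a\tau}\Omega_x(\tau)\dd\tau>0,
$$
as required.
\hfill$\Box$

\end{document}
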